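# OPTIMAL AVERAGE CASE INFORMATION FOR SYMMETRIC PRODUCT MEASURES NEAR A GAUSSIAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider diagonal linear problems in a separable Hilbert space. The normalized coefficients of the input are independent, with density proportional to $\exp(-x^2/2-\varepsilon W(x))$. Here $W$ is even, bounded together with all its derivatives, and $W''''$ has nonzero Gaussian mean. For each fixed $0<\varepsilon\le\varepsilon_0(W)$, in every dimension and for all eigenvalues, we find the least number $n$ of <u>nonadaptive</u> linear functionals needed for a given average error, up to $O(\sqrt n)$. All algorithms are allowed. Blocks of Gaussian random functionals, used with a nonlinear spline algorithm, are optimal to this accuracy. The lower bound can fail if $W$ is not even.

## 1. Introduction

Wasilkowski and Woźniakowski [12] found the optimal information for affine algorithms and an arbitrary measure. It consists of principal components. They also proved that it is optimal for all algorithms if the measure is invariant under certain reflections, as Gaussian measures are. Their Example 3 shows that nonlinear algorithms can be better without this invariance. The form of optimal information was left open in that case.

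We study this question for product measures. Let the solution have orthogonal components $\sqrt{\lambda_i}X_i$, where the $X_i$ are independent copies of $X$. With $z$ an independent standard normal variable, put

$$\operatorname{mmse}(s)=E\operatorname{Var}(X\mid\sqrt s\,X+z),\qquad \Phi(w)=\inf_{s\ge0}\,(w+s)\operatorname{mmse}(s),$$

$$L(n)=\sup_{\theta>0}\ \theta\Big(\sum_i\Phi(\lambda_i/\theta)-n\Big).\tag{1.1}$$

Suppose that $X$ has the density described in the abstract and $0<\varepsilon\le\varepsilon_0(W)$. We prove the following.

1. For all summable positive $\lambda_i$:

   a. Every algorithm using $n$ nonadaptive linear functionals has squared average error at least $L(n)$.

   b. Squared error at most $L(n)$ is attained with $n+O(\sqrt n)$ functionals, obtained by applying Gaussian matrices to blocks of coefficients.

2. If there are $m$ coefficients and all $\lambda_i=1$, one Gaussian $n\times m$ matrix is optimal for an interval of ratios $n/m$. Its expected squared error exceeds the minimum by at most a constant independent of $m$.

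3. If $\lambda_i\sim i^{-a}$ with $a>1$, we obtain the exact asymptotic constant of the minimal error. It is smaller than the constant for principal components.

These are not expansions in $\varepsilon$. The measure is fixed, and the lower bound has no remainder. The number $\varepsilon_0$ is independent of the dimension and of the $\lambda_i$, but we do not compute it. We make no claim about adaptive information or about laws far from the Gaussian.

The comparison of Gaussian matrices with the best linear measurements was formulated by Wu and Verdú [13]. They showed that Gaussian matrices attain the optimal phase transition threshold for discrete-continuous mixtures. The error for Gaussian matrices with noisy data is given by the replica formula, proved in [2] and [11]. Universality theorems such as [5] extend related formulas to classes of incoherent matrices. These results do not say whether some other matrix has smaller error. Lower bounds based on entropy, see e.g. [6], lose constant factors. Chang, Weiss and Freeman [4] were led to bandwise random measurements by an approximate entropy criterion. We know of no earlier sharp lower bound, valid for all matrices, for a non-Gaussian product measure with a density.

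Several of our tools are known. The penalty in our spline is of the kind used for optimal convex estimators in [1] and [3]. Its calibration follows the expectation consistent approximation of [9], whose formal cumulant corrections were studied in [8]. Repeated use of a Gaussian covariance identity is the method of [7]. The main new step is Theorem 4.1. For an arbitrary matrix it gives the error as a sum of scalar errors, a positive term and a remainder, and the positive term dominates the remainder in every dimension.

Section 2 states the problem. Section 3 concerns one coefficient. Section 4 computes the minimal error for given information, and Section 5 minimizes over the information.

## 2. Formulation of the Problem

Let $F_1,F_2$ be real separable Hilbert spaces, and let $\zeta_1,\zeta_2,\dots$ be an orthonormal basis of $F_1$, with $m=\dim F_1\le\infty$. The measure $\mu$ is the law of

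$$f=\sum_i b_iX_i\zeta_i,\qquad \sum_i b_i^2<\infty,$$

where the $X_i$ are independent with law $\nu$. Let $S:F_1\to F_2$ be continuous and linear. We assume that the $S\zeta_i$ are mutually orthogonal and that $\lambda_i=b_i^2\|S\zeta_i\|^2$ satisfy $\lambda_1\ge\lambda_2\ge\dots>0$. The <u>$n$th minimal average error</u> is given by

$$r^{avg}(n)^2=\inf_{N,\varphi}\int_{F_1}\|Sf-\varphi(N(f))\|^2\mu(df).$$

Here $N:F_1\to\mathbb R^n$ is continuous and linear, and $\varphi$ is measurable.

The density of $\nu$ is proportional to $e^{-V}$, where $V(x)=x^2/2+\varepsilon W(x)$. Our standing assumption is

$$W\text{ is even},\qquad \sup_x|W^{(k)}(x)|<\infty\quad(k\ge0),\qquad EW''''(z)\ne0.\tag{2.1}$$

An example is $W(x)=\cos x$. Write $\sigma^2=\operatorname{Var}X$ and $U=W'=\sum_kc_kH_k$, where the $H_k$ are the orthonormal Hermite polynomials. Then $c_k=0$ for even $k$, and $c_3\ne0$. Principal components give squared error $\sigma^2\sum_{i>n}\lambda_i$.

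Throughout, $0<\varepsilon\le\varepsilon_0$, and $\varepsilon_0=\varepsilon_0(W)$ will be decreased finitely many times. The constants $c,C$, and those in $O(\cdot)$ and $\lesssim$, do not depend on $\varepsilon$, $m$, the $\lambda_i$ or the information.

## 3. The Measure $\nu$

Call a function <u>tame</u> if it is smooth and bounded together with all its derivatives, including derivatives in the parameters $\varepsilon\in[0,\varepsilon_0]$ and $q\in[0,1]$. The derivative of a Gaussian expectation with respect to the covariance is half the expected Hessian. Such expectations are therefore smooth even where the covariance degenerates.

### (i) <u>A Gaussian Coordinate</u>

If $F$ is tame, $q>0$ and $EF(y+\sqrt q\,z)=0$, the Ornstein–Uhlenbeck solution of Stein's equation reads

$$e^{\frac{(x-y)^2}{2q}}\int_x^\infty F(r)e^{-\frac{(r-y)^2}{2q}}dr=q\int_0^1EF'\big(y+t(x-y)+\sqrt{q(1-t^2)}\,z\big)\,dt.\tag{3.1}$$

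Take $y=0$ and $q=1$. It follows that the odd vector field $-e^{V(x)}\int_x^\infty(W-E_\nu W)e^{-V}$ is tame. By the continuity equation, its flow in $\varepsilon$ carries the standard normal law to $\nu$. Hence we may write

$$X=z+\varepsilon h(z),\qquad h\text{ odd and tame}.$$

### (ii) <u>One Noisy Observation</u>

Let $q\in[0,1]$ and $p=1-q$. Observe $Y=pX-Z$, where $Z$ is an independent centered normal variable of variance $pq$. This corresponds to $s=p/q$ in (1.1). For $q>0$, the posterior density given $Y=y$ is

$$\pi_y(x)\propto\exp\big(-(x-y)^2/2q-\varepsilon W(x)\big).$$

Its mean is $\hat x=y-\varepsilon q\int U\pi_y$, and $\int U\pi_y$ is tame, also at $q=0$. Thus $u(\hat x)=\int U\pi_y$ defines an odd tame function, and

$$y=\hat x+\varepsilon q\,u(\hat x),\qquad \phi(\hat x):=\hat x+\varepsilon u(\hat x)=E[V'(X)\mid Y=y].$$

Put $g(z,e)=h(z)+u(z+\varepsilon h(z)-e)$. This function is odd and tame, with partial derivative $g_e=-u'$. The error $e=X-\hat x(Y)$ solves

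$$e=A+\varepsilon q\,g(z,e),\qquad A=qz+Z.\tag{3.2}$$

Note that $EzA=EA^2=q$. Define

$$a=(1-\varepsilon qg_e)^{-1},\qquad \alpha=Ea,\qquad \beta=E[g_ea]/\alpha,$$

so that $\alpha=1+\varepsilon q\alpha\beta$. We have $d\hat x/dy=a$, and the posterior variance is $qa$. Therefore $D(q)=\operatorname{mmse}(s)$ and $R(q)=s\operatorname{mmse}(s)$ satisfy

$$D=q\alpha,\qquad R=p\alpha,\qquad (1-\varepsilon\beta)D=1-R=E[eV'(X)].\tag{3.3}$$

The last equality is an integration by parts in $X$. The map $R$ is a decreasing diffeomorphism of $[0,1]$. Writing $\mathcal D=D\circ R^{-1}$, we get

$$\Phi(w)=\min_{0\le q\le1}\big(wD(q)+R(q)\big)=\min_{0\le R\le1}\big(w\mathcal D(R)+R\big).$$

Let $\Upsilon=\sigma^2V'(X)-(X-EX)$ and $\hat\Upsilon=E[\Upsilon\mid Y]$. Both are centered, and $EX\Upsilon=EY\hat\Upsilon=0$. Moreover, $Y=p\hat x+q\sigma^{-2}(\hat x-EX+\hat\Upsilon)$. Hence

$$\sigma^2(1-R)-D=E[e\Upsilon]=-E[\hat x\hat\Upsilon]=\frac{q\,E\hat\Upsilon^2}{p\sigma^2+q}.$$

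The quotient $\Upsilon/\varepsilon$ is smooth in $\varepsilon$ and equals $\sum_{k\ge2}c_kH_k(z)$ at $\varepsilon=0$. Mehler's formula now gives

$$\mathcal D(R)=\sigma^2(1-R)-\varepsilon^2\gamma_\varepsilon(R),\qquad \gamma_0(R)=(1-R)\sum_{k\ge2}c_k^2R^k.\tag{3.4}$$

Here $\gamma_\varepsilon(R)$ is smooth in both variables and vanishes at $R=0,1$. The derivation of (3.4) does not require $W$ to be even.

By (3.1), $k(x)=\pi_y(x)^{-1}\int_x^\infty(U-u(\hat x))\pi_y$ is $q$ times a tame function. Put

$$d(x,\hat x)=\frac{k}{q(1-\varepsilon k)},\qquad \tau=q(1-\varepsilon k)=\frac q{1+\varepsilon qd}.$$

Then $d$ is tame. Differentiating $k$ gives

$$U(x)-u(\hat x)+\tau\,\partial_xd=d\cdot(x-\hat x)\tag{3.5}$$

and $(\tau\pi_y)'=-(x-\hat x)\pi_y$. The latter implies $E\tau=D$, that is,

$$E\big[-d/(1+\varepsilon qd)\big]=\alpha\beta.\tag{3.6}$$

Both (3.5) and (3.6) extend to $q=0$ by continuity.

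### (iii) <u>Two Lemmas</u>

Let $C_0=2\sup_{\varepsilon,R}|\gamma_\varepsilon'(R)|$. Call a weight $w$ <u>admissible</u> if it lies between $w_\pm=\sigma^{-2}(1\pm C_0\varepsilon^2)$. Since $\sigma^2=1-\varepsilon E[XU(X)]$, such a weight satisfies $(w-1)/\varepsilon=c_1+O(\varepsilon)$. With $X=z+\varepsilon h(z)$, define

$$F(z,e)=\frac{w-1}{\varepsilon}e^2-e\big(U(X)-u(X-e)\big).\tag{3.7}$$

Equivalently, $\varepsilon F=we^2-e(V'(X)-\phi(X-e))$. In the model (3.2) we have $\varepsilon EF=wD(q)+R(q)-1$.

<u>Lemma 3.1</u>: Let $(z,A)$ be centered Gaussian with $Ez^2=1$, $EzA=r$ and $EA^2=\bar q\le1$. Let $e=A+\varepsilon rg(z,e)$, where $g$ and $F$ have parameter $q$ and $w$ is admissible. Then

$$\varepsilon EF(z,e)=wD(\bar q)+R(\bar q)-1+O\big(\varepsilon(r-q)^2+\varepsilon(\bar q-q)^2\big).$$

<u>Proof</u>: The two expressions being compared are $\varepsilon$ times functions with bounded second derivatives on the convex set $r^2\le\bar q\le1$. It suffices to show that they agree to first order at $(q,q)$. By continuity we may assume $0<q<1$.

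The variable $\hat x=X-e$ solves $\hat x+\varepsilon ru(\hat x)=(1-r)X-(A-rz)$. Up to a factor, the right side is the observation of subsection (ii) with parameter

$$q'=\frac{\bar q-r^2}{1+\bar q-2r}.$$

To first order, $q'=\bar q$. Let $\iota_1,\iota_2$ be the deviations of $\hat x,\phi(\hat x)$ from the conditional means of $X,V'(X)$ given this observation. They are of first order in $L^2$. The terms linear in them have mean zero, so

$$\varepsilon EF=wD(q')+R(q')-1+E[w\iota_1^2-\iota_1\iota_2].\qquad∎$$

The next lemma gives each coefficient its own clock. This lets us treat different values of $q$ simultaneously. In it, primes on variables refer to a second copy of (3.2).

<u>Lemma 3.2</u>: For each $q$ there is an increasing $C^1$ bijection $\rho$ of $[0,1]$, with $\dot\rho=1+O(\varepsilon)$, that has the following property. Let $z,z'$ have correlation $\rho(t)$ and, independently, let $Z,Z'$ have correlation $t$. Put

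$$\Lambda=\frac{\dot\rho(t)(1+\varepsilon g_z)(1+\varepsilon g_z')-(1-\varepsilon g_e)}{\varepsilon},\qquad \mathbf B=\begin{pmatrix}g_e&\Lambda&0\\0&g_e'&0\\0&0&-d\end{pmatrix}.$$

Then $\mathbf B$ and its derivatives in $(z,e,z',e')$ are bounded, and

$$E\big[\mathbf B(I-\varepsilon q\mathbf B)^{-1}\big]=\alpha\beta I.$$

<u>Proof</u>: Let $\psi=z+\varepsilon g=e+\phi$ and $\chi=g_ea$. From $e=q\psi+Z$ we obtain $\psi_z=a(1+\varepsilon g_z)$ and $\psi_Z=\varepsilon\chi$. Also $Ee\phi=0$, and integration by parts gives $E\phi^2=E[V'(X)\phi]=p\alpha(1-\varepsilon\beta)$. Thus

$$E\psi^2=1+\varepsilon(q-p)\alpha\beta.$$

Regard $E\psi\psi'$ as a function of the two correlations $\rho,t$. Its partial derivatives are $E\psi_z\psi_z'=1+O(\varepsilon)$ and $\varepsilon^2pqE\chi\chi'$. So the equation $E\psi\psi'=tE\psi^2$ defines $\rho(t)$, with $\rho(0)=0$, $\rho(1)=1$ and

$$\dot\rho\,E\psi_z\psi_z'=E\psi^2-\varepsilon^2pqE\chi\chi'=E[(1-\varepsilon p\chi)(1+\varepsilon q\chi')]=E[(1-\varepsilon g_e)aa'].$$

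This gives $\dot\rho=1+O(\varepsilon)$ and $E[a\Lambda a']=0$, which is the off-diagonal entry of the assertion. The diagonal entries follow from the definition of $\beta$ and (3.6). ∎

## 4. Algorithms with Minimal Average Error

In this section $m<\infty$ and $X=(X_1,\dots,X_m)$. Fix a subspace $\mathcal K\subset\mathbb R^m$ of codimension $n$. Let $Q$ be the orthogonal projection onto $\mathcal K$, and let $P=I-Q$. The information is $PX$. Coordinate vectors are denoted by $\delta_j$. Scalar functions act coordinatewise, and their values are read as diagonal matrices when they multiply a matrix.

### (i) <u>A Nonlinear Spline</u>

We choose $q_1,\dots,q_m$ so that the orthogonal projection $\tilde Q$ onto $(I-\varepsilon\beta)^{1/2}\mathcal K$, where $\beta_j=\beta(q_j)$, satisfies

$$\tilde Q_{jj}=1-R(q_j).\tag{4.1}$$

The map $q\mapsto\tilde Q$ is $O(\varepsilon)$-Lipschitz from $\ell^2$ to the Hilbert–Schmidt norm. Hence (4.1) has a unique solution by the contraction principle. From (3.3),

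$$G_0:=(I-\varepsilon Q\beta)^{-1}Q=(I-\varepsilon\beta)^{-1/2}\tilde Q(I-\varepsilon\beta)^{-1/2},\qquad (G_0)_{jj}=q_j\alpha_j.\tag{4.2}$$

We measure the coherence of the information by

$$\Delta=\sum_{j\ne l}\tilde Q_{jl}^4.$$

In coordinate $j$ we use the functions of Section 3 with $q=q_j$. The <u>nonlinear spline</u> $\hat X$ minimizes the strictly convex function $\sum_j\int_0^{x_j}\phi_j$ subject to $Px=PX$. Thus $Q\phi(\hat X)=0$, and its error $e=X-\hat X$ is the unique solution of

$$e=Q\big(z+\varepsilon g(z,e)\big),\tag{4.3}$$

where $z$ is now standard normal in $\mathbb R^m$. The map $z\mapsto e$ is odd and smooth. Put

$$G=(I-\varepsilon Qg_e)^{-1}Q,\qquad K=\nabla e=G(I+\varepsilon g_z),\qquad M=(I+\varepsilon Qd)^{-1}Q,$$

with $d_j=d(X_j,\hat X_j)$. The matrices $G,M$ are symmetric, and all three have bounded operator norm.

<u>Lemma 4.1</u>: Let $F_j$ be given by (3.7) with an admissible weight $w_j$. Then

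$$\sum_jw_jEe_j^2-(m-n)=\varepsilon\sum_jEF_j(z_j,e_j),\tag{4.4}$$

$$E\|E[e\mid PX]\|^2\lesssim\varepsilon^2\sum_jE(M_{jj}-\tau_j)^2.\tag{4.5}$$

<u>Proof</u>: We integrate by parts along the translates of $\mathcal K$, on which $\hat X$ is constant. The field $e$ has divergence $m-n$ there, so $E(e,V'(X))=m-n$. Since $(e,\phi(\hat X))=0$, we get (4.4).

The field $M\delta_i$ takes values in $\mathcal K$ and has divergence $-\varepsilon\sum_jM_{ij}M_{jj}\partial_xd_j$. By (3.5),

$$V'(X)=\phi(\hat X)+(I+\varepsilon d)e-\varepsilon(\tau_j\partial_xd_j)_j.$$

Using $M\phi(\hat X)=0$ and $M(I+\varepsilon d)e=e$, we find

$$E[e\mid PX]=-\varepsilon E\big[M\big((M_{jj}-\tau_j)\partial_xd_j\big)_j\mid PX\big].$$

This implies (4.5). ∎

### (ii) <u>Removing One Coordinate</u>

Run a Brownian motion in $\mathbb R^m$ for $0\le t\le1$, with coordinate $l$ on the clock $\rho_l$ of Lemma 3.2. Let it branch finitely often at deterministic times. We call the family of endpoints a <u>tree</u>. Each endpoint $y$ is standard normal. If $y,y'$ split at time $t(y,y')$, then $Ey_ly_l'=\rho_l(t(y,y'))$. We set $t(y,y)=1$.

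Let $\mathcal T^t$ be a copy of a tree $\mathcal T$ which shares its paths up to time $t$ and continues independently. Differentiating $E[H(\mathcal T)\tilde H(\mathcal T^t)]$ in $t$ gives

$$\operatorname{Cov}(H,\tilde H)=\int_0^1\sum_{y,y':\,t(y,y')>t}E\big(\nabla_yH(\mathcal T),\ \dot\rho(t)\nabla_{y'}\tilde H(\mathcal T^t)\big)\,dt.\tag{4.6}$$

The union of the two trees is a tree. In each term, $y$ and the copy of $y'$ split exactly at time $t$. We also use the Gaussian inequality $\|H-EH\|_{L^k}\le C_k\|\nabla H\|_{L^k}$; see [10].

For two points $y,y'$ that split at time $t$, evaluate $\mathbf B_l$ at $(y_l,e_l(y),y_l',e_l(y'))$. Set

$$\mathbf Q=Q\otimes I_3,\qquad \mathbf G=(I-\varepsilon\mathbf Q\mathbf B)^{-1}\mathbf Q.$$

The entries $\mathbf G_{jl}$ are $3\times3$ matrices. The three diagonal components of $\mathbf G$ are $G(y),G(y'),M(y)$. Its only other nonzero component is

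$$\mathbf G^{(12)}=\varepsilon G(y)\Lambda G(y')=K(y)\dot\rho(t)K(y')^T-G(y').$$

Fix $j$. Let $e^j$ solve (4.3) with $g_j$ replaced by $0$, and put $A=A_j=e^j_j$. Define $G^j,K^j,\mathbf G^j$ using $e^j$, with $g_j=0$ and $\mathbf B_j=0$. Then $A$ is odd, $\partial_jA=G^j_{jj}$, and

$$e(z)=e^j\big(z+\varepsilon g_j(z_j,e_j)\delta_j\big),\tag{4.7}$$

$$K^j(y)\dot\rho K^j(y')^T=(\mathbf G^j)^{(12)}+G^j(y')+(\dot\rho_j-1)G^j(y)\delta_j\delta_j^TG^j(y').\tag{4.8}$$

Let $\|\cdot\|_*$ be the $\ell^4$ norm over the indices $l\ne j$. Define

$$\Omega_j(y,y')=\|\mathbf G^j_{j\cdot}(y,y')\|_*+\|\mathbf G^j_{j\cdot}(y',y)\|_*,\qquad \eta=\sup_t\sum_jE\Omega_j^4.$$

By (4.8) and its transpose, the $j$th column of $\mathbf G^j$ also has norm $\|\cdot\|_*\lesssim\Omega_j$. For a variation $v$ of the two points,

$$\nabla\mathbf G^j[v]=\varepsilon\mathbf G^j\,\nabla\mathbf B[v]\,\mathbf G^j,\qquad \sum_l\|\nabla\mathbf B_l[v]\|^2\lesssim\|v\|^2,\qquad \nabla\mathbf B_j=0.\tag{4.9}$$

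Hence $\|\nabla\Omega_j\|\lesssim\varepsilon\Omega_j$. Bounded shifts thus change $\Omega_j$ by a bounded factor. Gaussian concentration for $\log\Omega_j$ gives $\|\Omega_j\|_{L^k}\le C_k\|\Omega_j\|_{L^4}$; this is trivial if $\Omega_j\equiv0$.

All trees below have bounded size. We write $\Omega$ for the sum of $\Omega_j$ over the pairs of points in the tree. The symbol $\omega_j$ stands for nonnegative numbers, which may change from line to line, such that

$$\omega_j\lesssim1,\qquad \sum_j\omega_j\lesssim\eta.$$

Thus $E[|H|\Omega^4]\lesssim\omega_j$ whenever $EH^2\lesssim1$. This remains true after integration over splitting times.

A <u>test direction at $y$</u> is either a bounded deterministic multiple of $\delta_j$, or a vector $\dot\rho(t)\nabla A(y')$ with $t=t(y,y')$. For a direction $v$, put $\hat v_l=(v_l,(K^j(y)v)_l)$. By (4.8), test directions satisfy $\|\hat v\|_*\lesssim\Omega$.

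Differentiating the equation for $e^j$ twice gives $\nabla^2e^j[v_1,v_2]=\varepsilon G^j\,\nabla^2g[\hat v_1,\hat v_2]$. For test directions, Hölder's inequality yields

$$\|\nabla^2e^j[v_1,v_2]\|+\|\nabla^2A[v_1,\cdot\,]\|\lesssim\varepsilon\Omega^2.\tag{4.10}$$

One more differentiation gives

$$\nabla^3A[v_1,v_2,v_3]=\varepsilon\sum_{l\ne j}G^j_{jl}\,\nabla^3g_l[\hat v_{1,l},\hat v_{2,l},\hat v_{3,l}]+O(\varepsilon^2\Omega^4)=O(\varepsilon\Omega^4).\tag{4.11}$$

Indeed, up to the order of the directions, each of the three omitted terms is at most $C\varepsilon\|G^j_{j\cdot}\|_*\|\hat v_1\|_*\|\nabla^2e^j[v_2,v_3]\|$.

Finally, (4.7) and $\partial_je^j=G^j\delta_j$ imply $\|e-e^j\|_*\lesssim\varepsilon\Omega_j$. Apply the resolvent identity to $\mathbf G-\mathbf G^j$. Separating the term with index $j$ and using Hölder's inequality for the others, we obtain

$$\big\|\mathbf G_{j\cdot}-(I-\varepsilon\mathbf G^j_{jj}\mathbf B_j)^{-1}\mathbf G^j_{j\cdot}\big\|\lesssim\varepsilon^2\Omega_j^2.\tag{4.12}$$

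Here the norm is Euclidean, and $\mathbf B_j$ belongs to the full system.

### (iii) <u>Normal Approximation</u>

Put $r_j=E\partial_jA_j=Ez_jA_j$ and $\bar q_j=EA_j^2$. We first check that

$$0\le\bar q_j\le1.\tag{4.13}$$

Write $A=(Qz)_j+\varepsilon J$, where $J=\sum_{l\ne j}Q_{jl}g_l(z_l,e^j_l)$ is odd. Since $\sum_{l\ne j}Q_{jl}^2\le P_{jj}$, the Poincaré inequality gives $EJ^2\lesssim P_{jj}$. The derivatives $x_l$ of the $g_l$ in the direction $v=Q\delta_j$ satisfy $x_j=0$ and $x_l=g_zv_l+g_e(v+\varepsilon Qx)_l$ for $l\ne j$. Hence $\|x\|^2\lesssim P_{jj}$, and $|E(Qz)_jJ|=|E\nabla J[v]|\lesssim P_{jj}$. Thus $\bar q_j\le Q_{jj}+C\varepsilon P_{jj}\le1$.

Let $\bar e_j$ be the function of $(z_j,A_j)$ defined by

$$\bar e_j=A_j+\varepsilon r_jg_j(z_j,\bar e_j).$$

<u>Lemma 4.2</u>: Let $\xi=(y_j,A(y),y_j',A(y'))$, and let $\xi^\circ$ be an independent centered Gaussian vector with the same covariance. Let $H$ and its derivatives satisfy fixed polynomial growth bounds. Then:

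a. $|EH(\xi)-EH(\xi^\circ)|+|\operatorname{Cov}(H(\xi),\partial_jA(y))|+|E[H(\xi)\partial_j^2A(y)]|\lesssim\varepsilon\omega_j$.

b. $\|\operatorname{Cov}(H(\xi),\mathbf G^j_{j\cdot})\|+\|\mathbf G^j_{jj}-E\mathbf G^j_{jj}\|_{L^k}\lesssim\varepsilon\sqrt{\omega_j}$ for each fixed $k$.

c. $\|e_j-\bar e_j\|_{L^2}\lesssim\varepsilon^2\sqrt{\omega_j}$ and $|EF_j(z_j,e_j)-EF_j(z_j,\bar e_j)|\lesssim\varepsilon^2\omega_j$.

<u>Proof</u>: a. The vector $\xi$ is centered and Lipschitz, so its moments are bounded. Consider three kinds of expressions:

- $\Gamma=(v(y),\dot\rho(t)\tilde v(y'))$, where $t=t(y,y')$ and each of $v,\tilde v$ is $\delta_j$ or $\nabla A$;
- $\Theta=\nabla^2A(y)[v_1,v_2]$;
- $\Xi=\nabla^3A(y)[v_1,v_2,v_3]$ or $\Xi=(\nabla^2A(y)[v_1,\cdot\,],\ \dot\rho\,\nabla^2A(y')[v_2,\cdot\,])$.

Each $v_i$ is a test direction at the point where it is used.

In (4.6) with first function $H(\xi)$, the second function is differentiated only in test directions. Therefore $\operatorname{Cov}(H(\xi),\Gamma)$ is an integral of boundedly many terms $E[\partial H(\xi)\,\Theta]$. Each $\Theta$ is odd under a simultaneous change of sign of all points, so $E\Theta=0$. We may thus apply (4.6) again, and obtain terms $E[\partial^2H(\xi)\,\Xi]$. By (4.10) and (4.11), $|\Xi|\lesssim\varepsilon\Omega^4$. This bounds the second and third quantities in a.

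For the first, let $H^\theta_{ab}(x)=E\,\partial_a\partial_bH(\sqrt\theta\,x+\sqrt{1-\theta}\,\xi^\circ)$. Differentiate $EH(\sqrt\theta\,\xi+\sqrt{1-\theta}\,\xi^\circ)$ in $\theta$. Use (4.6) for $\xi$ and ordinary Gaussian integration by parts for $\xi^\circ$. The result is

$$EH(\xi)-EH(\xi^\circ)=\frac12\sum_{a,b}\int_0^1\!\!\int_0^1\operatorname{Cov}\big(H^\theta_{ab}(\xi),\Gamma^t_{ab}\big)\,dt\,d\theta.\tag{4.14}$$

Here $\Gamma^t_{ab}$ is the inner product in (4.6) for $\operatorname{Cov}(\xi_b,\xi_a)$. It is zero or of the kind $\Gamma$, so the preceding bound applies.

b. For a test direction $v$, (4.9) gives $\|\nabla\mathbf G^j_{j\cdot}[v]\|\lesssim\varepsilon\Omega^2$. Now use (4.6). For arbitrary $v$, (4.9) gives $\|\nabla\mathbf G^j_{jj}[v]\|\lesssim\varepsilon\Omega^2\|v\|$. Now use the Gaussian $L^k$ inequality.

c. By (4.7), (4.11) and Taylor's formula, $e_j-\varepsilon r_jg_j=A+\iota$, where $g_j=g_j(z_j,e_j)$ and

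$$\iota=\varepsilon g_j(\partial_jA-r_j)+\tfrac12\varepsilon^2g_j^2\,\partial_j^2A+O(\varepsilon^4\Omega^4).$$

Part b and (4.10) give $\|\iota\|_{L^k}\lesssim\varepsilon^2\sqrt{\omega_j}$. Also $|e_j-\bar e_j|\lesssim|\iota|$, which proves the first claim.

Write $H(z_j,A)=F_j(z_j,\bar e_j)$, so that $F_j(z_j,e_j)=H(z_j,A+\iota)$. Expand to first order in $\iota$, and replace $g_j$ by $g_j(z_j,\bar e_j)$. The errors have expectation $O(\varepsilon^4\omega_j)$. The two remaining terms are $O(\varepsilon^2\omega_j)$ by part a. ∎

### (iv) <u>Estimates of the Matrices</u>

<u>Lemma 4.3</u>: We have $\eta\lesssim\Delta$. Uniformly in $t$,

$$\sum_j\Big(E\|\mathbf G^j_{jj}-q_jI\|^2+(r_j-q_j)^2+(\bar q_j-q_j)^2\Big)\lesssim\varepsilon^2\Delta,\tag{4.15}$$

$$\sum_jE\|\mathbf G^j_{j\cdot}-\tilde Q_{j\cdot}\otimes I_3\|_*^4\lesssim\varepsilon^4\Delta.\tag{4.16}$$

<u>Proof</u>: Put

$$\kappa=\sup_t\Big(\sum_jE\|\mathbf G^j_{jj}-q_jI\|^2\Big)^{1/2}+\varepsilon\sqrt\eta.$$

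Write $O_2(x)$ for a family indexed by $j$ whose squared Euclidean norms sum to $O(x^2)$.

We have $r_j=q_j+O_2(\kappa)$ and $Ey_jA(y')=\rho_j(t)r_j$. By (4.6) and (4.8),

$$EA(y)A(y')=\int_0^t\big(q_j+(\dot\rho_j-1)q_j^2\big)+O_2(\kappa)=q_j^2\rho_j(t)+q_j(1-q_j)t+O_2(\kappa).$$

Thus, up to $O_2(\kappa)$, the covariance of $\xi$ is that of the model in Lemma 3.2. In particular, $\bar q_j=q_j+O_2(\kappa)$.

Let $\bar{\mathbf B}_j$ be $\mathbf B_j$ with $\bar e_j$ in place of $e_j$ at both points. It is a function of $\xi$. Lemmas 3.2 and 4.2a give

$$E\big[\bar{\mathbf B}_j(I-\varepsilon q_j\bar{\mathbf B}_j)^{-1}\big]=\alpha_j\beta_jI+O_2(\kappa).$$

Consequently $E(I-\varepsilon q_j\bar{\mathbf B}_j)^{-1}=\alpha_jI+O_2(\varepsilon\kappa)$. Combine this with (4.12) and Lemma 4.2b,c, noting that the last inverse differs from $I$ by $\varepsilon$ times a function with bounded derivatives. We get

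$$E\mathbf G_{j\cdot}=\alpha_jE\mathbf G^j_{j\cdot}+O_2(\varepsilon\kappa),\qquad E[\mathbf B_j\mathbf G_{j\cdot}]=\alpha_j\beta_jE\mathbf G^j_{j\cdot}+O_2(\kappa).\tag{4.17}$$

Hence $\|E[\mathbf B\mathbf G]-\beta E\mathbf G\|_{HS}\lesssim\kappa$. Taking expectations in $(I-\varepsilon\mathbf Q\mathbf B)\mathbf G=\mathbf Q$ yields

$$\|E\mathbf G-G_0\otimes I_3\|_{HS}\lesssim\varepsilon\kappa.\tag{4.18}$$

The diagonal entries in (4.2), (4.17) and (4.18) show that $E\mathbf G^j_{jj}=q_jI+O_2(\varepsilon\kappa)$. By Lemma 4.2b, $\kappa\lesssim\varepsilon\kappa+\varepsilon\sqrt\eta$. Therefore

$$\kappa\lesssim\varepsilon\sqrt\eta.\tag{4.19}$$

We next bound the fluctuation of $\mathbf G$. Let $T_{jl}=\|\mathbf G_{jl}\|^2$. The matrix $T$ has bounded row and column sums, and hence bounded operator norm. Split it into its diagonal and off-diagonal parts, $T=T_d+T_o$. By (4.12), $E\|T_o\|_{HS}^2\lesssim\eta$.

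Differentiation as in (4.9) gives $\|\nabla\mathbf G_{jl}\|^2\lesssim\varepsilon^2(T^2)_{jl}$. Off the diagonal, $T^2$ agrees with $T_dT_o+T_oT$. The Gaussian $L^4$ inequality therefore gives

$$\sum_{j\ne l}E\|\mathbf G_{jl}-E\mathbf G_{jl}\|^4\lesssim\varepsilon^4\eta.$$

Now compare, in turn, the $j$th rows of $\mathbf G^j$, $\mathbf G$, $E\mathbf G$, $G_0\otimes I_3$ and $\tilde Q\otimes I_3$. The first three differences contribute $O(\varepsilon^4\eta)$ to the left side of (4.16). This follows from (4.12), the last display, and (4.18)–(4.19) with the boundedness of the entries. By (4.2), the fourth contributes $O(\varepsilon^4\Delta)$.

The left side of (4.16) is thus $O(\varepsilon^4(\eta+\Delta))$. Since $y,y'$ are exchangeable, $\eta\lesssim\Delta+\varepsilon^4\eta$. Hence $\eta\lesssim\Delta$, and both estimates follow. ∎

### (v) <u>The Minimal Error</u>

<u>Theorem 4.1</u>: Assume (2.1) and $0<\varepsilon\le\varepsilon_0$. For every $\mathcal K$ and all admissible weights,

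$$\sum_jw_jE\operatorname{Var}(X_j\mid PX)+n=\sum_j\big(w_jD(\bar q_j)+R(\bar q_j)\big)+\varepsilon^2\Psi+O(\varepsilon^3\Delta),\tag{4.20}$$

where

$$\Psi=\sum_{k\ge3}c_k^2\sum_{j\ne l}\tilde Q_{jl}^{\,k+1},\qquad c_3^2\Delta\le\Psi\lesssim\Delta.$$

The same formula holds with the spline errors $Ee_j^2$ in place of $E\operatorname{Var}(X_j\mid PX)$.

<u>Proof</u>: The third component of (4.12), together with Lemma 4.3, gives $\sum_jE(M_{jj}-\tau_j)^2\lesssim\varepsilon^2\Delta$. By (4.5), the two versions of the left side differ by $O(\varepsilon^4\Delta)$. We treat the spline.

Let $H_j(z_j,A_j)=F_j(z_j,\bar e_j)$ and $\xi_j=(z_j,A_j)$. By (4.4), Lemma 4.2c, Lemma 3.1 and (4.15),

$$\sum_jw_jEe_j^2+n=\sum_j\big(w_jD(\bar q_j)+R(\bar q_j)\big)+\varepsilon\sum_j\big(EH_j(\xi_j)-EH_j(\xi_j^\circ)\big)+O(\varepsilon^3\Delta).$$

We claim that the last sum equals $\varepsilon\Psi'+O(\varepsilon^2\Delta)$, where $\Psi'$ depends only on $\tilde Q$ and $W$.

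Expand (4.14) into the terms $\Xi$ as in Lemma 4.2. Those containing two Hessians contribute $O(\varepsilon^2\Delta)$ in total, as do the remainders in (4.11).

In the main term of (4.11), replace $G^j_{jl}$ by $\tilde Q_{jl}$. Replace $\hat v_l$ by $(0,\tilde Q_{jl})$ if $v=\dot\rho\,\delta_j$, and by $(\tilde Q_{jl},\tilde Q_{jl})$ if $v=\dot\rho\nabla A$. By (4.8), (4.16) and Hölder's inequality, the total error is

$$O\big(\varepsilon\,\Delta^{3/4}(\varepsilon^4\Delta)^{1/4}\big)=O(\varepsilon^2\Delta).$$

What remains has the form $\varepsilon\sum_{j\ne l}\tilde Q_{jl}^4I_{jl}$. Each $I_{jl}$ is a sum of boundedly many integrals over fixed subsets of $[0,1]^4$. Each integrand is the expectation of a smoothed fourth derivative of $H_j$ times a third derivative of $g_l$.

The map $e^j(y)-\tilde Qy$ is odd and $O(\varepsilon)$-Lipschitz. So each of its coordinates is $O(\varepsilon)$ in every $L^k$. Also $\rho_l(t)=t+O(\varepsilon)$, $q_l=\tilde Q_{ll}+O(\varepsilon)$ and $(w_j-1)/\varepsilon=c_1+O(\varepsilon)$. Make these replacements and set $\varepsilon=0$ in $g$ and $H_j$. This changes $I_{jl}$ by $O(\varepsilon)$ and leaves a quantity depending only on $\tilde Q$ and $W$. The claim follows.

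It remains to identify $\Psi'$. Fix $m$ and $\tilde Q$, and put $\tilde P=I-\tilde Q$. For each $\varepsilon$, define $q$ by (4.1) and take $\mathcal K=(I-\varepsilon\beta)^{-1/2}\operatorname{range}\tilde Q$. Then $Q\to\tilde Q$ as $\varepsilon\to0$. Integration by parts gives $QE[V'(X)\mid PX]=0$, so

$$\sum_jE\operatorname{Var}(X_j\mid PX)=\sigma^2(m-n)-\varepsilon^2E\big\|Q\big(E[U(X)\mid PX]-EU(X)\big)\big\|^2.\tag{4.21}$$

By Mehler's formula, the last expectation tends to

$$\sum_{k\ge1}c_k^2\sum_{j,l}\tilde Q_{jl}\tilde P_{jl}^{\,k}=\sum_j\gamma_0(\tilde P_{jj})-\Psi.\tag{4.22}$$

For this equality we used $\tilde Q\tilde P=0$ and the fact that only odd $k$ occur. Take $w_j=\sigma^{-2}$ in the formula already obtained, and use (3.4) and $R(\bar q_j)\to\tilde P_{jj}$. Comparison of the terms of order $\varepsilon^2$ gives $\Psi'=\Psi$. Finally, all powers in $\Psi$ are even, which gives the stated bounds. ∎

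## 5. Optimal Information

We first evaluate Gaussian information.

<u>Lemma 5.1</u>: Let $0\le n\le m<\infty$, and let $\mathcal K$ be the kernel of an $n\times m$ matrix with independent standard normal entries. Averaged over this matrix, the nonlinear spline satisfies

$$Ee_j^2=\mathcal D(n/m)+O(\varepsilon^2/m)\qquad\text{for every }j.$$

<u>Proof</u>: The cases $n=0,m$ are immediate. Otherwise $Q_{jj}$ has a beta distribution with mean $x=1-n/m$ and variance at most $1/(2m)$. Given $Q_{jj}$, the rest of row $j$ is uniform on a sphere of radius at most $1/2$. Thus

$$E\sum_j(Q_{jj}-x)^2+E\sum_{j\ne l}Q_{jl}^4\lesssim1.$$

A constant vector $q$ would give $\tilde Q=Q$. The Lipschitz estimate used for (4.1) therefore gives

$$\|\tilde Q-Q\|_{HS}^2\lesssim\varepsilon^2\sum_j(\tilde Q_{jj}-x)^2\lesssim\varepsilon^2\sum_j(Q_{jj}-x)^2+\varepsilon^2\|\tilde Q-Q\|_{HS}^2.$$

Hence $E\Delta\lesssim1$ and, by (4.15), $E\sum_j(R(\bar q_j)-n/m)^2\lesssim1$.

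Apply Theorem 4.1 with all weights equal to $w=-1/\mathcal D'(n/m)$. This weight is admissible by (3.4). The function $w\mathcal D(R)+R$ is stationary at $n/m$ and has second derivative $O(\varepsilon^2)$. So $E\|e\|^2=m\mathcal D(n/m)+O(\varepsilon^2)$. The coordinates are exchangeable, and the lemma follows. ∎

We now return to $m\le\infty$ and prove the main result.

<u>Theorem 5.1</u>: Let $W$ satisfy (2.1). There are $\varepsilon_0>0$ and $C$, depending only on $W$, such that for $0<\varepsilon\le\varepsilon_0$, every problem of Section 2 and every $n\ge0$,

$$r^{avg}\big(n+\lceil C\sqrt n\,\rceil\big)^2\ \le\ L(n)\ \le\ r^{avg}(n)^2.$$

The left inequality is achieved in expectation by Gaussian matrices applied to disjoint blocks of the $X_i$, with the nonlinear spline in each block.

<u>Proof</u>: By (3.4) and the choice of $C_0$, the function $w\mathcal D(R)+R$ is nonincreasing for $w\ge w_+$ and nondecreasing for $w\le w_-$. Thus

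$$\Phi(w)=1\quad(w\ge w_+),\qquad \Phi(w)=\sigma^2w\quad(w\le w_-).\tag{5.1}$$

*The right inequality.* First let $m<\infty$, and consider information of rank at most $n$. Put $\mathsf m_j=E\operatorname{Var}(X_j\mid PX)$. Choose $\varepsilon_0$ so small that $\varepsilon^2c_3^2\Delta$ dominates the remainder in (4.20). By (4.13), for admissible weights,

$$\sum_jw_j\mathsf m_j+n\ge\sum_j\Phi(w_j).\tag{5.2}$$

This inequality extends to all positive weights. Raising a weight above $w_+$ does not decrease the left side and does not change the right side. Lowering a weight below $w_-$ decreases the left side at rate $\mathsf m_j\le\sigma^2$ and the right side at rate $\sigma^2$. Taking $w_j=\lambda_j/\theta$ gives

$$\sum_j\lambda_j\mathsf m_j\ge\theta\Big(\sum_j\Phi(\lambda_j/\theta)-n\Big).$$

The left side is the least squared error of an algorithm using this information.

If $m=\infty$, give the algorithm all $X_i$ with $i>m'$. The information on the first $m'$ coefficients then has rank at most $n$. Apply the last inequality and let $m'\to\infty$. Taking the supremum over $\theta$ proves $r^{avg}(n)^2\ge L(n)$.

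*The left inequality.* The cases $n=0$ and $n\ge m$ are immediate. Otherwise, let $R_i^-(\theta)$ and $R_i^+(\theta)$ be the smallest and largest minimizers of $\lambda_i\mathcal D(R)+\theta R$. They vanish for $\lambda_i/\theta<w_-$ and equal $1$ for $\lambda_i/\theta>w_+$.

Let $\theta$ be the supremum of the values for which $\sum_iR_i^+\ge n$. Limits of minimizers are minimizers, so $\sum_iR_i^-(\theta)\le n\le\sum_iR_i^+(\theta)$. Changing one index at a time, we find minimizers $R_i$ with $n\le\sum_iR_i\le n+1$. Then

$$\sum_i\lambda_i\mathcal D(R_i)=\theta\Big(\sum_i\Phi(\lambda_i/\theta)-\sum_iR_i\Big)\le L(n).\tag{5.3}$$

Every nonzero $R_i$ is at least a constant $c>0$. To see this, note that $R_i$ maximizes $\gamma_\varepsilon(R)-xR$ for some $x$. If $0<R_i<1/2$, comparison with $R=0$ and $R=1/2$ gives

$$\gamma_\varepsilon(R_i)/R_i\ge2\gamma_\varepsilon(1/2)\gtrsim1.$$

But the left side is $O(R_i+\varepsilon)$, since $\gamma_0'(0)=0$. Hence only $O(n)$ of the $R_i$ are nonzero.

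Arrange these $R_i$ in decreasing order. Divide them into consecutive blocks of size $\lceil\sqrt n\,\rceil$, the last possibly smaller. To a block of size $b$ with largest value $R$, apply a Gaussian matrix with $k=\min(b,\lceil bR\rceil+1)$ rows. If $k=b$, the block is recovered exactly. Otherwise Lemma 5.1 and $\mathcal D'\le-1/2$ give, for each $i$ in the block,

$$Ee_i^2\le\mathcal D(R)-\frac1{2b}+\frac{C\varepsilon^2}{b}\le\mathcal D(R_i).$$

Estimate all other coefficients by zero, with error $\mathcal D(0)=\sigma^2$. By (5.3), the expected squared error is at most $L(n)$, so some realization of the matrices has this property.

There are $O(\sqrt n)$ blocks. The largest $R_i$ in a block is at most the smallest in the preceding block. The number of rows is therefore at most $\sum_iR_i+O(\sqrt n)=n+O(\sqrt n)$. ∎

<u>Corollary 5.1</u>: Under the assumptions of Theorem 5.1, the following hold.

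a. For $\delta>0$, let $n(\delta)=\min\{n:r^{avg}(n)\le\delta\}$ and $n^*(\delta)=\min\{n:L(n)\le\delta^2\}$. Then

$$n^*(\delta)\le n(\delta)\le n^*(\delta)+\big\lceil C\sqrt{n^*(\delta)}\,\big\rceil.$$

b. Let $m<\infty$ and all $\lambda_i=1$. Suppose $\mathcal D$ agrees with its convex envelope at $n/m$. This holds on an interval $[R_1,1]$, with $R_1<1$ depending only on $W$. Then

$$m\mathcal D(n/m)\le r^{avg}(n)^2\le m\mathcal D(n/m)+C\varepsilon^2,$$

and a Gaussian $n\times m$ matrix achieves the upper bound in expectation.

c. If $\lambda_i\sim i^{-a}$ with $a>1$, then

$$\lim_{n\to\infty}\frac{r^{avg}(n)^2}{\sigma^2\sum_{i>n}\lambda_i}=\frac1{\sigma^2}\Big(\frac{a-1}a\int_0^\infty\Phi(x^{-a})\,dx\Big)^a<1.$$

<u>Proof</u>: Part a restates the theorem.

In part b, $L(n)/m$ is the convex envelope of $\mathcal D$ at $n/m$, and Lemma 5.1 gives the upper bound. By (3.4), $\gamma_0''(1)<0$, and $\gamma_0$ lies strictly below its tangent at $1$ on $[0,1)$. Since $\gamma_\varepsilon\to\gamma_0$ in $C^2$, all tangents of $\gamma_\varepsilon$ at points near $1$ lie above its graph. This gives $R_1$.

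For part c, let $I$ denote the integral. Riemann sums give $\sum_i\Phi(\lambda_i/\theta)\sim I\theta^{-1/a}$ as $\theta\to0$. Maximizing over $\theta$, we get

$$L(n)\sim\Big(\frac{a-1}aI\Big)^a\frac{n^{1-a}}{a-1}.$$

Theorem 5.1 implies $r^{avg}(n)^2\sim L(n)$. The limit would be $1$ if $\Phi(w)$ were $\min(\sigma^2w,1)$. The function $\Phi$ is at most this minimum, and by (3.4) it is strictly smaller near $w=\sigma^{-2}$. ∎

We close by showing that evenness cannot simply be omitted.

<u>Example</u>: Let $W(x)=\sin x$, $m=2$ and $\lambda_1=\lambda_2=1$. Here $c_k^2=e^{-1}/k!$ for even $k$, and $c_k=0$ for odd $k$. By (3.4),

$$\gamma_0(R)=e^{-1}(1-R)(\cosh R-1)\le0.14\,e^{-1}R.$$

Hence $L(1)\ge\sigma^2-(0.14\,e^{-1}+o(1))\varepsilon^2$ as $\varepsilon\to0$.

Now observe $X_1-X_2$. Formula (4.21), and its limit given by the left side of (4.22), hold without evenness. They show that the minimal squared error for this information is

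$$\sigma^2-\big(2e^{-1}(\cosh\tfrac12-1)+o(1)\big)\varepsilon^2.$$

Since $2(\cosh\frac12-1)>0.25$, we have $r^{avg}(1)^2<L(1)$ for all small $\varepsilon>0$. This remains true after a sufficiently small multiple of $\cos x$ is added to $W$, and then all conditions of (2.1) except evenness hold. ∎
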